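# Adaptively Optimised Importance Samplers with an Infinite $\chi^2$-Divergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimised adaptive importance samplers (OAIS) tune a proposal by minimising its $\chi^2$-divergence from the target. If the target has heavier tails than every Gaussian, this divergence is infinite on the whole Gaussian family, yet the Adam and AdaGrad versions of OAIS still run. We determine what they do. With Adam, as with any fixed Gaussian proposal, the estimator that pools all particles has no polynomial almost sure rate. With AdaGrad, its error after $T$ iterations is at most $T^{-1/2+o(1)}$ for regular tails lighter than every power, which covers all positive log-concave targets. For power tails of index $\nu$ in dimension $d$, we compute the exact error exponent. It equals $\nu/(2\nu+d)$, which no Gaussian tuned to the target and the budget can improve, if and only if the learning rate is at least $1/(2\mathsf G(\nu+d))$. Here $\mathsf G=0.8346\ldots$ is Gauss's constant.

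## I. Introduction

Adaptive importance sampling estimates expectations under a target $\pi$ while improving the proposal from which it samples. In its parametric form, the proposal $q_\theta$ is tuned by stochastic gradient steps on the second moment of the weights [1], [2], [3]. These methods are known as *optimised adaptive importance samplers* (OAIS). Perello and Akyildiz [4] observed that plain gradient steps are unstable here and replaced them by AdaGrad [5] and Adam [6]. Their bound for the adaptation error of the resulting AdaOAIS schemes vanishes with the number of iterations for AdaGrad, but not for Adam.

All of these analyses need a finite objective. For Gaussian proposals this excludes Laplace, logistic and Student targets, whose weights have no finite moment of any order $p>1$, whatever the parameter. Results for heavy-tailed weights do not close the gap. Deligiannidis et al. [7] obtain the rate $n^{-(p-1)/p}$ for $n$ samples from a moment of order $p\in(1,2)$, and Chatterjee and Diaconis [8] find the sample size needed by a fixed proposal. The established remedies change the method, through defensive mixtures [9], [10], Student proposals [11] or truncated weights [12]. Recent analyses of AdaGrad allow gradient noise of infinite variance [13], [14], but they require a smooth finite objective and noise with a finite mean.

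The AdaOAIS iterations, however, are well defined for such targets, and a user who does not know the tails of $\pi$ will run them. What does AdaOAIS do when the function it is minimising is identically $+\infty$? To our knowledge, this question has not been studied.

**Contribution.** We answer it for Gaussian proposals whose scale is optimised in logarithmic coordinates. We first show that Adam OAIS has no polynomial rate for any admissible choice of constant hyperparameters. We then show that AdaGrad OAIS recovers the Monte Carlo rate, up to logarithms, for every positive log-concave target. It does so with a fixed batch size, untruncated weights and no knowledge of the tails. For power tails we find the exact growth exponent of the scale and the exact error exponent, both of which have a phase transition in the learning rate. Above the transition, we prove a matching lower bound for Gaussian proposals chosen with full knowledge of the problem.

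**Notation.** The target density on $\mathbb R^d$ is $\pi=\Pi/Z$, where only $\Pi$ can be evaluated. Test functions $\phi$ are bounded, and $(\phi,\pi)=\int\phi\,\pi\,\mathrm dx$. We write $y^\pm=\max(\pm y,0)$. The history of the first $k$ iterations is $\mathcal F_k$, and $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_{k-1}]$. In almost sure statements, the constants in $\mathcal O(\cdot)$ may be random.

## II. Technical Background

Let $W_\theta=\Pi/q_\theta$. The self-normalised importance sampling (SNIS) estimator $(\phi,\pi_\theta^N)$ averages $\phi$ over $N$ independent draws from $q_\theta$, with weights proportional to $W_\theta$. OAIS is motivated by the following bound.

**Lemma 1** ([15, Theorem 2.1]). *Let $\rho(\theta)=\int\pi^2/q_\theta\,\mathrm dx=1+D_{\chi^2}(\pi\|q_\theta)$. If $\rho(\theta)<\infty$, then*
$$\mathbb E\,|(\phi,\pi)-(\phi,\pi^N_\theta)|^2\le 4\|\phi\|_\infty^2\,\rho(\theta)/N .$$

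At iteration $k\ge1$, OAIS draws $x_k^{(1)},\dots,x_k^{(N)}$ independently from $q_{\theta_k}$ and computes $W_k^{(i)}=W_{\theta_k}(x_k^{(i)})$. It then passes to an optimiser the estimate
$$-\frac1N\sum_{i=1}^N\big(W_k^{(i)}\big)^2\,\nabla_\theta\log q_{\theta_k}(x_k^{(i)})\tag{1}$$
of the gradient of $R=Z^2\rho$ [2], [3].

We keep $N$ fixed and let the number of iterations grow. As is usual in this regime [1], [16], we pool all particles, and we study the error
$$\mathcal E_T(\phi)=\frac{\sum_{k\le T}\sum_{i\le N}W_k^{(i)}\phi(x_k^{(i)})}{\sum_{k\le T}\sum_{i\le N}W_k^{(i)}}-(\phi,\pi).$$

## III. AdaOAIS with an Unbounded Scale

We use the proposals
$$q_\theta=\mathcal N(\mu,\sigma^2AA^\top),\qquad \sigma=e^s,\qquad\theta=(\mu,A,s)\in\mathcal K\times[0,\infty),$$
where $\mathcal K$ is any compact set of pairs $(\mu,A)$ with $A$ invertible. The floor $s\ge0$ is a normalisation, since $A$ may be small. The initial parameter is deterministic.

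Both optimisers act coordinate by coordinate, and only the coordinate $s$ affects our rates. We therefore allow $(\mu_k,A_k)$ to be *any* $\mathcal F_{k-1}$-measurable point of $\mathcal K$. For example, it may be produced by the same optimiser followed by a projection, as in [2].

Write $x_k^{(i)}=\mu_k+\sigma_kA_k\xi_k^{(i)}$ with $\xi_k^{(i)}\sim\mathcal N(0,I)$. The $s$-coordinate of (1) is
$$g_k=-\frac1N\sum_{i=1}^N\big(W_k^{(i)}\big)^2\big(|\xi_k^{(i)}|^2-d\big).$$
Fix a learning rate $\alpha>0$ and a constant $\varepsilon>0$.

**Adam OAIS.** Let $\beta_1\ge0$, $\beta_1^2<\beta_2<1$ and $m_0=v_0=0$. The update is
$$m_k=\beta_1m_{k-1}+(1-\beta_1)g_k,\qquad v_k=\beta_2v_{k-1}+(1-\beta_2)g_k^2,$$
$$s_{k+1}=\bigg(s_k-\alpha\,\frac{m_k/(1-\beta_1^k)}{\sqrt{v_k/(1-\beta_2^k)}+\varepsilon}\bigg)^+ .$$

**AdaGrad OAIS.** We place the stabilising constant under the square root, as in [17]:
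$$b_0=\varepsilon,\qquad b_k^2=b_{k-1}^2+g_k^2,\qquad s_{k+1}=(s_k-\alpha g_k/b_k)^+ .$$

## IV. Convergence rates

Our first assumption says that $\pi$ has a tail index $\nu$, possibly infinite.

**Assumption 1.** The density $\pi$ is bounded, and there is $\nu\in(0,\infty]$ with the following properties.

1. For each $a\in(0,\nu)$, the map $r\mapsto r^{d+a}\pi(\mu+r\mathbf e)$ is nonincreasing for $r\ge r_a$.
2. If $\nu<\infty$, then $\pi$ is positive and continuous, and for each $a>\nu$ the same map is nondecreasing for $r\ge r_a$.

Here $r_a$ is uniform over unit vectors $\mathbf e$ and over the means $\mu$ allowed by $\mathcal K$.

No moment of the weights is assumed. The next condition describes the situation of interest, although the positive results hold without it.

**Assumption 2.** The density $\pi$ is positive and continuous, and $\log\pi(x)=o(|x|^2)$ as $|x|\to\infty$.

Assumption 2 follows from Assumption 1 when $\nu<\infty$. It implies that $\mathbb E_{q_\theta}[W_\theta^p]=\infty$ for all $\theta$ and all $p>1$. In particular, $R\equiv\infty$ and $\mathbb E_kg_k=-\infty$ at every iteration.

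Below, $D$ is any bounded set of positive Lebesgue measure. The values of $N\ge1$, $\alpha$ and $\varepsilon$ are arbitrary.

**Theorem 1** (Adam OAIS). *Under Assumptions 1 and 2, Adam OAIS satisfies*
$$\limsup_{T\to\infty}\frac{\log|\mathcal E_T(1_D)|}{\log T}=0\quad\text{a.s.}$$
*The same holds if the proposal is never adapted.*

*Proof.* See Appendix.

Adam forgets the rare large gradients that call for a wider proposal, and its scale keeps returning to a bounded range. AdaGrad remembers them, and this changes the rate.

**Theorem 2** (AdaGrad OAIS, light tails). *Under Assumption 1 with $\nu=\infty$, AdaGrad OAIS satisfies, for every bounded $\phi$,*
$$|\mathcal E_T(\phi)|\le T^{-1/2+o(1)}\quad\text{a.s.}$$
*If also $\pi(x)\le Ce^{-c|x|^\kappa}$ for some $C,c,\kappa>0$, then $\mathcal E_T(\phi)=\mathcal O(T^{-1/2}\log^{C'}T)$ a.s., where $C'$ depends only on $d$, $\alpha$ and $\kappa$.*

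*Proof.* See Appendix.

For power tails, the rate involves Gauss's constant. In terms of the Beta function, it is
$$\mathsf G=\frac{\mathrm B(1/4,1/4)}{2\,\mathrm B(1/4,3/4)}=0.8346\ldots$$

**Theorem 3** (AdaGrad OAIS, power tails). *Let Assumption 1 hold with $\nu<\infty$, and set*
$$\eta=\frac{1}{\nu+\max\{\nu+d,\ 1/(2\mathsf G\alpha)\}}.$$
*For every bounded $\phi$, AdaGrad OAIS satisfies*
$$\lim_{T\to\infty}\frac{\log\sigma_T}{\log T}=\eta,\qquad\limsup_{T\to\infty}\frac{\log|\mathcal E_T(\phi)|}{\log T}\le-\nu\eta\quad\text{a.s.},$$
*with equality for $\phi=1_D$. Moreover, $\sup_{\|\phi\|_\infty\le1}\mathbb P(|\mathcal E_T(\phi)|>T^{-\nu\eta+\delta})\to0$ for every $\delta>0$.*

*Proof.* See Appendix.

The two terms in the maximum have the following informal meaning. Outlying particles raise both $s_k$ and $\log b_k$, on average in the ratio $\alpha\mathsf G$, so $\sigma_k$ cannot grow faster than $b_k^{\alpha\mathsf G}$. Central particles push the scale back once it exceeds $b_k^{1/(2\nu+2d)}$. At that point the mass missed by the proposal is comparable to the Monte Carlo noise. The next result shows that this balance is the right one.

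**Theorem 4** (Tuned Gaussians). *Let Assumption 1 hold with $\nu<\infty$, let $\delta>0$, and let $(q_n)$ be any nondegenerate Gaussians. For all large $n$ there is a $\phi$ with $\|\phi\|_\infty\le1$ for which SNIS with $n$ draws from $q_n$ has error at least $n^{-\nu/(2\nu+d)-\delta}$ with probability at least $1/3$.*

*Proof.* See Appendix.

Thus AdaGrad OAIS attains the exponent $\nu/(2\nu+d)$ exactly when
$$\alpha\ge\alpha_c=\frac1{2\mathsf G(\nu+d)}.$$
Any $\alpha\ge0.6/d$ attains it for all $\nu$ at once.

## V. Examples

The following examples are consequences of the theorems; we report no simulations.

**Example 1.** Let $\pi$ be positive and log-concave. Then $\pi(x)\le Ce^{-c|x|}$. By concavity, $r\mapsto\log\pi(\mu+r\mathbf e)$ has slope at most $-c/2$ for large $r$, uniformly in $\mathbf e$ and in bounded $\mu$. Hence Assumption 1 holds with $\nu=\infty$, and it also holds for finite mixtures of such densities.

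A logistic regression posterior with a Laplace prior is of this type and also satisfies Assumption 2. On this target, AdaGrad OAIS converges at rate $T^{-1/2}$ up to logarithms. Adam OAIS and every fixed Gaussian proposal have no polynomial rate.

**Example 2.** A Student density with $\nu$ degrees of freedom satisfies Assumption 1, since $-r\,\partial_r\log\pi(\mu+r\mathbf e)\to d+\nu$ uniformly. For $d=2$, the critical learning rates and error exponents are as follows.

| $\nu$ | $\alpha_c$ | Adam | AdaGrad, $\alpha=0.1$ | AdaGrad, $\alpha\ge\alpha_c$ |
|---|---|---|---|---|
| 1 | 0.200 | 0 | 0.143 | 0.250 |
| 3 | 0.120 | 0 | 0.334 | 0.375 |
| 5 | 0.086 | 0 | 0.417 | 0.417 |

## VI. Conclusion

AdaGrad OAIS does not need its objective to be finite. Its accumulated gradients balance missed mass against variance, and they do so at the optimal exponent above an explicit learning rate. Adam OAIS lacks this property. The asymmetry between the two bounds in [4] therefore has a counterpart in the actual errors.

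Our results are asymptotic in $T$ for fixed $d$ and $N$. They use the logarithmic scale coordinate and keep the mean and shape in a compact set. They do not argue against heavy-tailed proposals when the tails are known. Natural next steps are finite-time constants and a separate unbounded scale for each coordinate.

## References

[1] E. K. Ryu and S. P. Boyd, "Adaptive importance sampling via stochastic convex programming," arXiv:1412.4845.

[2] Ö. D. Akyildiz and J. Míguez, "Convergence rates for optimised adaptive importance samplers," *Stat. Comput.*, vol. 31, 2021.

[3] Ö. D. Akyildiz, "Global convergence of optimized adaptive importance samplers," arXiv:2201.00409.

[4] C. A. C. C. Perello and D. Akyildiz, "Adaptively optimised adaptive importance samplers," arXiv:2307.09341.

[5] J. Duchi, E. Hazan, and Y. Singer, "Adaptive subgradient methods for online learning and stochastic optimization," *J. Mach. Learn. Res.*, vol. 12, 2011.

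[6] D. P. Kingma and J. Ba, "Adam: A method for stochastic optimization," *ICLR*, 2015.

[7] G. Deligiannidis, P. E. Jacob, E. M. Khribch, and G. Wang, "On importance sampling and independent Metropolis–Hastings with an unbounded weight function," arXiv:2411.09514.

[8] S. Chatterjee and P. Diaconis, "The sample size required in importance sampling," *Ann. Appl. Probab.*, vol. 28, 2018.

[9] T. Hesterberg, "Weighted average importance sampling and defensive mixture distributions," *Technometrics*, vol. 37, 1995.

[10] B. Delyon and F. Portier, "Safe adaptive importance sampling: A mixture approach," arXiv:1903.08507.

[11] T. Guilmeau, N. Branchini, E. Chouzenoux, and V. Elvira, "Adaptive importance sampling for heavy-tailed distributions via $\alpha$-divergence minimization," arXiv:2310.16653.

[12] E. L. Ionides, "Truncated importance sampling," *J. Comput. Graph. Stat.*, vol. 17, 2008.

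[13] Z. Liu, "Can adaptive gradient methods converge under heavy-tailed noise? A case study of AdaGrad," arXiv:2605.18694.

[14] W. Jiang, "When does AdaGrad-Norm converge under heavy-tailed noise?" arXiv:2612.48379.

[15] S. Agapiou, O. Papaspiliopoulos, D. Sanz-Alonso, and A. M. Stuart, "Importance sampling: Intrinsic dimension and computational cost," *Stat. Sci.*, vol. 32, 2017.

[16] B. Delyon and F. Portier, "Asymptotic optimality of adaptive importance sampling," arXiv:1806.00989.

[17] A. Défossez, L. Bottou, F. Bach, and N. Usunier, "A simple convergence proof of Adam and Adagrad," *Trans. Mach. Learn. Res.*, 2022.

[18] H. Robbins and D. Siegmund, "A convergence theorem for non negative almost supermartingales and some applications," in *Optimizing Methods in Statistics*, 1971.

[19] P. Hall and C. C. Heyde, *Martingale Limit Theory and Its Application*. Academic Press, 1980.

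[20] N. S. Bakhvalov, "On the approximate calculation of multiple integrals," 1959; English translation in *J. Complexity*, vol. 31, 2015.

## Appendix: Proofs

### A. Preliminaries

Throughout, $a$ denotes a number in $(0,\nu)$ and, when $\nu<\infty$, $a'$ denotes a number in $(\nu,\infty)$. Constants $c,C>0$ may depend on these numbers and on all other fixed data, but not on $\theta$, $b$ or $k$. The symbol $\asymp$ means equality up to such constants.

We use Kronecker's lemma and three standard facts, each valid almost surely [18], [19, Ch. 2].

- **(M1)** If $X_k\ge0$ is $\mathcal F_{k-1}$-measurable, then $X_k$ has a finite limit on the event $\sum_k(\mathbb E_kX_{k+1}-X_k)^+<\infty$.
- **(M2)** If $Y_k\ge0$ is $\mathcal F_k$-measurable, then $\sum\mathbb E_kY_k<\infty$ implies $\sum Y_k<\infty$. The converse holds if the $Y_k$ are uniformly bounded.
- **(M3)** A series of martingale differences converges on the event that their conditional variances are summable.

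For a particle $x=\mu+\sigma A\xi$, put
$$w=\pi(x)/q_\theta(x),\qquad\zeta=w^2(|\xi|^2-d).$$
For a batch, put $h=\sum_i\zeta^{(i)}=P-Q$, where $P=\sum_i(\zeta^{(i)})^+$ and $Q=\sum_i(\zeta^{(i)})^-$. Then $h_k=-Ng_k/Z^2$. After rescaling $\varepsilon$, we may and do run both optimisers with $g_k=-h_k$. Since $\mathbb Ew=1$, (M2) gives
$$\sum_{k\le T}\sum_iw_k^{(i)}=\mathcal O(T\log^2T).\tag{2}$$

Let $u=|\xi|^2/2$, and let $z=z(u)$ be the upper tail probability of the Gamma$(d/2)$ law at $u$. Then $z$ is uniform on $(0,1)$ and independent of $\hat\xi=\xi/|\xi|$. As $u\to\infty$,
$$z\asymp u^{d/2-1}e^{-u},\qquad-\frac{\mathrm d\log z}{\mathrm du}=1-\frac{d/2-1}{u}+\mathcal O(u^{-2}).\tag{3}$$
Also, $r:=|x-\mu|=\sigma|A\hat\xi|\sqrt{2u}$ and $w\asymp\sigma^de^u\pi(x)$. For fixed $\theta$ and $\hat\xi$, define
$$\ell(z)=z\sqrt{\zeta^+}.$$
Finally, for $b\ge\varepsilon$, set
$$\omega(y)=\min(|y|,|y|^{1/4}),\qquad p^\pm=p^\pm(\theta,b)=\mathbb E\min(1,\zeta^\pm/b).$$
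The function $\omega$ is subadditive.

**Lemma 2.** *Under Assumption 1 there is $z_0>0$ such that the following hold uniformly in $\theta$, $\hat\xi$ and $b\ge\varepsilon$.*

*(a) If $u$ is bounded by a constant, then $w\le C\sigma^d$. In particular, $\zeta^-\le C\sigma^dw$ and $\zeta^-\le C\sigma^{2d}$.*

*(b) We have $\ell\le Cr^d\pi(x)1\{r\ge c\sigma\}\le C\sigma^{-a}$. On $(0,z_0]$, the function $\ell$ is nondecreasing and $\ell\asymp r^d\pi(x)u^{-1/2}$.*

*(c) If $\nu<\infty$, then on $(0,z_0]$ the function $\log\ell$ is locally Lipschitz, and*
$$\ell(z)\ge c\,\sigma^{-a'}\big(\log\tfrac1z\big)^{-(1+a')/2},\qquad\frac{\mathrm d\log\ell}{\mathrm d\log z}\le\min\Big\{\frac14,\frac{C}{\log(1/z)}\Big\}.$$

*(d) We have $\mathbb E\,\omega(\zeta^+/b)\le C\sigma^{-a}b^{-1/2}$ and $\mathbb E\,\omega(\zeta^-/b)\le C\min(b^{-1/2},\sigma^d/b)$.*

*(e) If $\pi$ is positive and continuous and $\sigma$ is large, then $p^-\ge c\min(\sigma^{-d},\sigma^d/b)$. If also $\nu<\infty$ and $b\le\sigma^{2d}$, then $p^-\ge c\,(\sigma^{-a'}b^{-1/2})^{d/(d+a')}$.*

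*Proof.* Part (a) holds because $\pi$ is bounded.

For (b) and (c), note that $\ell=0$ when $u\le d/2$. For $u>d/2$,
$$\ell=c(A,\hat\xi)\,r^d\pi(x)\,\psi(u),\qquad\psi(u)=ze^uu^{-d/2}\sqrt{2u-d},\qquad c(A,\hat\xi)\asymp1.$$
By (3), $\psi$ is bounded, and for large $u$ we have $\psi\asymp u^{-1/2}$ and $(\log\psi)'=-1/(2u)+\mathcal O(u^{-2})$. Since $\sigma\ge1$, we have $r\ge c\sqrt u$, so a small $z_0$ makes $r$ uniformly large. By Assumption 1, $r^d\pi\le Cr^{-a}$, and $r^d\pi$ is nonincreasing for large $r$. This proves (b). If $\nu<\infty$, the assumption also shows that, for large $r$, $r^d\pi\ge cr^{-a'}$ and $\log(r^d\pi)$ is Lipschitz in $\log r$. As $\mathrm d\log r/\mathrm du=1/(2u)$, this proves (c).

For (d), part (b) gives
$$\mathbb E\,\omega(\zeta^+/b)\le\int_0^\infty\omega\big(C\sigma^{-2a}/(bz^2)\big)\,\mathrm dz\le C\sigma^{-a}b^{-1/2}.$$
For $\zeta^-$, use $\omega(y)\le\min(\sqrt{|y|},|y|)$, the bound $\sqrt{\zeta^-}\le\sqrt d\,w$, part (a) and $\mathbb Ew=1$.

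For (e), let $1\le t=o(\sigma)$. The event $r\le t$ has probability at least $c(t/\sigma)^d$, and on it $\zeta^-\ge c\sigma^{2d}\pi(x)^2$. The choice $t=1$ gives the first bound. If $\nu<\infty$, then $\pi(x)\ge ct^{-d-a'}$ on this event, and $t=(\sigma^d/\sqrt b)^{1/(d+a')}$ gives the second. ∎

**Lemma 3.** *Let $\tau>\tau'\ge0$. Suppose that, along a subsequence, $z_k^{(1)}\to0$, $w_k^{(1)}\ge k^{\tau-o(1)}$ and $\sigma_k^d\le k^{\tau'+o(1)}$. Then, almost surely on this event, $\limsup_T\log|\mathcal E_T(1_D)|/\log T\ge\tau-1$.*

*Proof.* Particles in $D$ have bounded $u$. Hence their weights are at most $C\sigma_k^d$, and $x_k^{(1)}\notin D$ far enough along the subsequence. At those times, the sum $\sum_{j\le k}\sum_iw_j^{(i)}\big(1_D(x_j^{(i)})-\pi(D)\big)$ jumps by at least $k^{\tau-o(1)}$. Its absolute value is therefore at least $k^{\tau-o(1)}$ at time $k-1$ or $k$. Divide by (2). ∎

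### B. Proof of Theorem 1

*Step 1: a drift inequality.* Put $U_k=\min(1,h_k^+)$ and $V_k=\min(1,h_k^-)$. Note that $V_k\ge\min(1,(\zeta_k^{(1)})^-)-\min(1,P_k)$. By Lemma 2(d,e) with $b=\varepsilon$, there are exponents $0<a_0<a<\nu$ such that
$$\mathbb E_kU_k\le C\sigma_k^{-a},\qquad\text{and}\qquad\mathbb E_kV_k\ge c\,\sigma_k^{-a_0}\ \text{ when }\sigma_k>M_0,\tag{4}$$
for a large constant $M_0$. Indeed, take $a_0=d$ if $\nu=\infty$. Otherwise take $a_0=da'/(d+a')$, with $a$ and $a'$ close to $\nu$.

Let $\varrho=\beta_1/\sqrt{\beta_2}<1$ and $\chi_k=1\{v_{k-1}\le1,\ \sigma_k>M_0\}$. Adam's denominator is at least $c\beta_2^{(k-j)/2}(1+|h_j|)$ for each $j\le k$. It is at most $C(1+|h_k|)$ when $v_{k-1}\le1$. Expand $-m_k$ in the $h_j$ and discard the negative terms with $j<k$. This gives
$$s_{k+1}-s_k\le C_1\sum_{j\le k}\varrho^{k-j}U_j-c_1V_k\chi_k .$$
The floor at zero respects this inequality once $M_0\ge e^{c_1}$.

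Define $\tilde s_k=s_k+\frac{C_1}{1-\varrho}\sum_{j<k}\varrho^{k-j}U_j$. Then $\tilde s_k-s_k$ is bounded, and
$$\tilde s_{k+1}-\tilde s_k\le\frac{C_1}{1-\varrho}U_k-c_1V_k\chi_k .$$
Put $X_k=e^{a\tilde s_k}\asymp\sigma_k^a$. By (4), $\mathbb E_kX_{k+1}\le X_k+C-c\,\sigma_k^{a-a_0}\chi_k$. Summing expectations and applying Fatou's lemma,
$$\liminf_{n\to\infty}\frac1n\sum_{k\le n}\sigma_k^{a-a_0}\chi_k<\infty\quad\text{a.s.}\tag{5}$$

*Step 2: the scale is often bounded.* The recursion for $v_k$ gives
$$\log(1+v_k)\le\log(1+v_{k-1})-c\,1\{v_{k-1}>1\}+\log(1+h_k^2).$$
Both $\log(1+y^2)$ and its square are at most $C\omega(y)$, and $\mathbb E_k\omega(h_k)\le C$ by Lemma 2(d). So (M3) yields
$$\#\{k\le n:v_{k-1}>1\}\le C\sum_{k\le n}\mathbb E_k\,\omega(h_k)+o(n).\tag{6}$$

Next, $\mathbb E\,\omega(h)\to0$ uniformly as $\sigma\to\infty$. For $\zeta^+$ this is Lemma 2(d). For $\zeta^-$, the Cauchy–Schwarz inequality gives
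$$\mathbb E\,\omega(\zeta^-)\le C\,\mathbb E\sqrt w\le C\sqrt{q_\theta(|x|\le\sqrt\sigma)}+C\sqrt{\pi(|x|>\sqrt\sigma)}\to0 .$$

Suppose that $\{k:\sigma_k\le M\}$ has density zero for every integer $M$. Then (6) is $o(n)$, so $\chi_k=1$ on a set of density one, contradicting (5). Hence, almost surely, one of these sets has positive upper density. For it, $\sum_{k:\sigma_k\le M}1/k=\infty$. This conclusion is trivial for a fixed proposal.

*Step 3: large weights.* By (M2), infinitely many $k$ have $\sigma_k\le M$ and $z_k^{(1)}\le1/k$. For these particles $u\ge(1-o(1))\log k$ and $|x|^2=\mathcal O(u)$. Assumption 2 then gives $w\ge ce^u\pi(x)\ge k^{1-o(1)}$. Apply Lemma 3 with $\tau=1$ and $\tau'=0$, and note that $|\mathcal E_T(1_D)|\le1$. ∎

### C. One step of AdaGrad

Let $F(y)=y/\sqrt{1+y^2}$ and $H(y)=\frac12\log(1+y^2)$. With $y=h_k/b_{k-1}$, the update reads
$$s_{k+1}=(s_k+\alpha F(y))^+,\qquad\log b_k=\log b_{k-1}+H(y).$$
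Call a continuous function $f$ *admissible* if $|f|\le C\omega$, and set $I(f)=\int_0^\infty f(t^{-2})\,\mathrm dt$. Then
$$I(F)=\int_0^\infty\frac{\mathrm dt}{\sqrt{1+t^4}}=\tfrac14\mathrm B(\tfrac14,\tfrac14),\qquad I(H)=\int_0^\infty\frac{2\,\mathrm dt}{1+t^4}=\tfrac12\mathrm B(\tfrac14,\tfrac34),$$
where the second identity uses integration by parts. Thus $I(F)/I(H)=\mathsf G$.

For $\gamma>0$ with $\gamma\ne\alpha\mathsf G$, define
$$\Phi(y)=\exp\{\lambda(\gamma H(y)-\alpha F(y))\}-1,\qquad|\lambda|\gamma\le\tfrac14 .$$
This function is admissible and has bounded first and second derivatives. It is bounded if $\lambda<0$. By dominated convergence, $I(\Phi)=\lambda I(H)(\gamma-\alpha\mathsf G)+o(\lambda)$ as $\lambda\to0$. We always fix a small $\lambda$ with the sign of $\alpha\mathsf G-\gamma$, so that
$$I(\Phi)<0 .\tag{7}$$

Extend $\ell$ from $(0,z_0]$ to $(0,\infty)$ by $\tilde\ell(z)=\ell(\min(z,z_0))$. For admissible $f$,
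$$\mathbb Ef(\zeta^+/b)=\mathbb E_{\hat\xi}\int_0^\infty f\Big(\frac{\tilde\ell(z)^2}{bz^2}\Big)\mathrm dz+\mathcal O(\sigma^{-2a}/b).\tag{8}$$
Indeed, the two integrands agree for $z\le z_0$, and both are $\mathcal O(\sigma^{-2a}/(bz^2))$ for $z>z_0$.

**Lemma 4.** *If $f$ is admissible and $f'$, $f''$ are bounded, then*
$$\mathbb Ef(h/b)=N\,\mathbb Ef(\zeta^+/b)+N\,\mathbb Ef(-\zeta^-/b)+\mathcal O\big(b^{-1/2}\,\mathbb E\,\omega(\zeta/b)\big).$$
*If $f$ is also bounded, the error is $\mathcal O(b^{-1/2}(p^++p^-))$.*

*Proof.* We have $|f(y+y')-f(y)-f(y')|\le C\omega(y)\omega(y')$. This follows from the bound on $f''$ if $|y|,|y'|\le1$, from the bound on $f'$ if exactly one exceeds $1$, and from $|f|\le C\omega$ if both do. By induction and subadditivity,
$$\Big|f\Big(\sum_iy_i\Big)-\sum_if(y_i)\Big|\le C\sum_{i<j}\omega(y_i)\,\omega(y_j).$$
Take expectations, using independence and Lemma 2(d). For bounded $f$, the same proof works with $\min(1,|y|)$ in place of $\omega$. ∎

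### D. Proof of Theorem 2

Take $\gamma=\alpha/2<\alpha\mathsf G$, so that $\lambda>0$ depends only on $\alpha$.

*Step 1: a one-step bound.* We show that
$$\mathbb E\,\Phi(h/b)\le C\sigma^d/b\qquad\text{for all }\theta\text{ and all }b\ge\varepsilon.\tag{9}$$
Fix $\hat\xi$, and let $\mathcal L(y)$ be the Lebesgue measure of $\{z>0:\tilde\ell(z)^2>bz^2y\}$. Let $t\ge1$. If $z$ lies in the set at level $t^2y$, then $tz$ lies in the set at level $y$, because $\tilde\ell$ is nondecreasing. Hence $\sqrt y\,\mathcal L(y)$ is nonincreasing. It is also bounded.

On $(0,\infty)$, $\Phi'$ has the sign of $\gamma y\sqrt{1+y^2}-\alpha$. It therefore changes sign once, from negative to positive, at some $y_*$. By Fubini's theorem and (7),
$$\int_0^\infty\Phi\Big(\frac{\tilde\ell^2}{bz^2}\Big)\mathrm dz=\int_0^\infty\Phi'(y)\mathcal L(y)\,\mathrm dy\le\sqrt{y_*}\,\mathcal L(y_*)\int_0^\infty\frac{\Phi'(y)}{\sqrt y}\,\mathrm dy=\sqrt{y_*}\,\mathcal L(y_*)\,I(\Phi)\le0 .$$
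Now (8), Lemma 4 and Lemma 2(d) give (9).

*Step 2: the scale grows slowly.* By Lemma 2(b), there is a deterministic nondecreasing sequence $1\le S_k=k^{o(1)}$ such that $\ell\le k^{-2}$ whenever $\sigma\ge S_k$. Under the additional tail bound, we may take $S_k=C\log^{1/\kappa}(k+1)$.

On $\{\sigma_k\ge S_k\}$,
$$\mathbb E_k(s_{k+1}-s_k)^+\le\alpha N\int_0^\infty\min\big(1,k^{-4}/(\varepsilon z^2)\big)\,\mathrm dz\le Ck^{-2}.$$
By (M2), the total upward movement at such times is finite. Every other step starts below $\log S_k$ and has size at most $\alpha$. Hence $\sigma_{k+1}=\mathcal O(S_k)$ a.s.

*Step 3: the accumulator is at most nearly linear.* Let $n=2^j$, $\bar b=nS_n^d$ and $\tilde b_k^2=\bar b^2+b_k^2$. Apply (9) with $b=\tilde b_{k-1}$. It shows that
$$\exp\Big\{\lambda\gamma\log\frac{\tilde b_m}{\tilde b_0}-\lambda\alpha\sum_{k\le m}\frac{h_k}{\tilde b_k}-\frac C{\bar b}\sum_{k\le m}\sigma_k^d\Big\},\qquad m\ge0,$$
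is a supermartingale starting at $1$. By Markov's inequality and Borel–Cantelli, its value at $m=n$ is at most $j^2$ for all large $j$. By Step 2, the last term in the exponent is then $\mathcal O(1)$.

For the middle term we sum by parts, as in regret analyses of AdaGrad [5]. We have $\alpha h_k/b_k\le s_{k+1}-s_k$ and $s_k\ge0$. So, for any nonnegative nondecreasing sequence $(t_k)$,
$$\alpha\sum_{k\le n}t_k\frac{h_k}{b_k}\le\sum_{k\le n}t_k(s_{k+1}-s_k)\le t_ns_{n+1}.\tag{10}$$
Taking $t_k=b_k/\tilde b_k\le1$, we obtain $b_n=\mathcal O\big(nS_n^{d+1/\gamma}j^{2/(\lambda\gamma)}\big)$.

Put $\Lambda_n=S_{2n}\log(n+2)$. By monotonicity, $b_n=\mathcal O(n\Lambda_n^{C_0})$ along all integers, where $C_0$ depends only on $d$ and $\alpha$.

*Step 4: the squared weights.* We have $w^2\le\zeta+C\sigma^dw$. This is clear if $|\xi|^2\ge d+1$, and otherwise it follows from Lemma 2(a). Use (10) with $t_k=b_k$, together with (2) and Steps 2 and 3. This gives
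$$\sum_{k\le n}\sum_i\big(w_k^{(i)}\big)^2\le\frac{b_ns_{n+1}}{\alpha}+\mathcal O(S_n^d\,n\log^2n)=\mathcal O(n\Lambda_n^{C_1}),$$
where $C_1$ depends only on $d$ and $\alpha$.

Let $L_k^2=k\Lambda_{2k}^{C_1+2}$. Summing over dyadic blocks gives $\sum_{k,i}(w_k^{(i)}/L_k)^2<\infty$. Thus $w_k^{(i)}\le L_k$ eventually, and by (M2),
$$\sum_k\mathbb E_k\min\big(1,(w_k^{(1)}/L_k)^2\big)<\infty.\tag{11}$$

*Step 5: the missed mass.* We claim that, for $L\ge C\sigma^d$ and $k\ge2$,
$$\mathbb E[w\,1\{w>L\}]\le CL\log k\,\big(\mathbb P(w\ge L/2)+k^{-2}\big).\tag{12}$$
Fix $\hat\xi$. On $(0,z_0]$, the function $\ell_0(z)=zw=\ell/\sqrt{2u-d}$ is bounded and nondecreasing, and $\ell_0\asymp r^d\pi/u$. For $z>z_0$ we have $w\le L$.

Let $z_*=\sup\{z:w>L\}$; if this set is empty, there is nothing to prove. We have $z_*\le C/L\le z_0/2$. Approaching $z_*$ from both sides and using monotonicity gives $\ell_0(z_*)=Lz_*$. Hence $w\ge L/2$ on $[z_*,2z_*]$, and so $z_*\le\mathbb P(w\ge L/2\mid\hat\xi)$.

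Let $r_*$ and $x_*$ correspond to $z_*$. Since $L$ is large, so is $r_*$. A change of variables along the ray and Assumption 1 give
$$\int_0^{z_*}w\,\mathrm dz\le C\int_{r_*}^\infty r^{d-1}\pi\,\mathrm dr\le Cr_*^d\,\pi(x_*)\le CLz_*\log(1/z_*).$$
Finally, $z\log(1/z)\le2\log k\,(z+k^{-2})$. Averaging over $\hat\xi$ proves (12).

*Step 6: conclusion.* Truncate the weights of iteration $k$ at $L_k$, which changes only finitely many terms. By (11) and (M3), the centred truncated terms sum to $o(L_T)$. By (11), (12) and Kronecker's lemma, the conditional means removed by truncation sum to $o(L_T\log T)$. Therefore
$$\sum_{k\le T}\sum_iw_k^{(i)}\phi(x_k^{(i)})=NT(\phi,\pi)+o(L_T\log T).$$
Applying this also with $\phi=1$ gives $\mathcal E_T(\phi)=o(L_T\log T/T)$. Both claims follow from the bounds on $S_k$. ∎

### E. Proof of Theorem 3

Set $\gamma_0=1/(2\nu+2d)$ and $\gamma_*=\min(\gamma_0,\alpha\mathsf G)$.

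**Lemma 5.** *Let Assumption 1 hold with $\nu<\infty$.*

*(a) For admissible $f$, $\mathbb Ef(\zeta^+/b)=p^+\,(I(f)/2+o(1))$ as $b\to\infty$, uniformly in $\theta$.*

*(b) For each $\delta>0$ and all large $b$, $(\sigma b)^{-\delta}\le p^+\sigma^\nu\sqrt b\le C\sigma^\delta$.*

*(c) If $\gamma<\gamma_0$ and $K>0$, then $\sigma^d/b=o(p^+)$ as $b\to\infty$, uniformly on $\sigma\le Kb^\gamma$.*

*(d) If $\gamma>\gamma_0$, there is $K\ge\max(1,e^\alpha\varepsilon^{-\gamma})$ such that $\mathbb E\,e^{\alpha F(h/b)}\le1$ whenever $b\ge\varepsilon$ and $\sigma\ge Kb^\gamma$.*

*Proof.* By Lemma 2(c), $\tilde\ell(z)/z$ decreases continuously from $\infty$ to $0$. Let $z_b$ solve $\tilde\ell(z_b)=\sqrt b\,z_b$. Then $z_b\le Cb^{-1/2}$. For large $b$ and any $\delta'>0$, Lemma 2(c) also gives $\sqrt b\,z_b\ge c\sigma^{-a'}z_b^{\delta'}$. Taking $a'-\nu$ and $\delta'$ small, we obtain
$$z_b\ge\sigma^{-\nu}b^{-1/2}(\sigma b)^{-\delta}$$
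for large $b$. With $a=3\nu/4$, the error in (8) is therefore uniformly $o(z_b)$.

Substitute $z=z_bt$ in (8). The inner integral becomes
$$z_b\int_0^\infty f\bigg(\frac{\tilde\ell(z_bt)^2}{\tilde\ell(z_b)^2}\,t^{-2}\bigg)\mathrm dt .$$
By Lemma 2(b,c), the ratio $\tilde\ell(z_bt)/\tilde\ell(z_b)$ is at most $\max(1,t^{1/4})$. For each $t$, it tends to $1$ uniformly in $\theta$ and $\hat\xi$. The integrand is dominated by $C\min(t^{-1/2},t^{-3/2})$, so
$$\mathbb Ef(\zeta^+/b)=\mathbb E_{\hat\xi}[z_b]\,(I(f)+o(1)).$$
The function $f=\min(1,|y|)$ has $I(f)=2$. This proves (a) and the lower bound in (b). The upper bound is Lemma 2(d). Part (c) follows from (b), because $\sigma^d/(bp^+)\le\sigma^{d+\nu}b^{-1/2}(\sigma b)^\delta$.

For (d), the function $e^{\alpha F}$ is bounded, increasing and Lipschitz, and $e^{\alpha F(-t)}\le1-c\min(1,t)$ for $t\ge0$. Since $h\le P-(\zeta^{(1)})^-$,
$$\mathbb E\,e^{\alpha F(h/b)}\le1-cp^-+Cp^+ .$$
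Let $\varepsilon\le b\le\sigma^{1/\gamma}$. By Lemma 2(d,e),
$$\frac{p^+}{p^-}\le\begin{cases}C\sigma^{1/(2\gamma)-d-a},&b\ge\sigma^{2d},\\[2pt] C\sigma^{da'/(d+a')-a},&b\le\sigma^{2d}.\end{cases}$$
Both exponents are negative for $a$ and $a'$ close to $\nu$. Taking $K$ large makes $\sigma$ large and proves (d). ∎

Write $p_k^+=p^+(\theta_k,b_{k-1})$.

*Step 1: $b_k\to\infty$.* On the event that $b_k$ is bounded, (M2) gives $\mathbb E_k\min(1,h_k^2)\to0$. This expectation is a positive continuous function of $\theta_k$, so $\sigma_k\to\infty$. By Lemma 5(d), $\mathbb E_k\sigma_{k+1}\le\sigma_k$ eventually. Then $\sigma_k$ has a finite limit by (M1). Hence the event has probability zero.

*Step 2: a criterion for slow growth.* For large $b$, Lemmas 5(a) and 2(d) give
$$\mathbb P(h\ge b)\ge\mathbb P(\zeta^{(1)}\ge2b)\ \mathbb P\Big(\sum_{i>1}(\zeta^{(i)})^-\le b\Big)\ge cp^+ .$$
Each event $h_k\ge b_{k-1}$ multiplies the accumulator by at least $\sqrt2$. So $\sum_kb_{k-1}^{-\delta}1\{h_k\ge b_{k-1}\}<\infty$, and by (M2),
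$$\sum_kp_k^+\,b_{k-1}^{-\delta}<\infty\qquad\text{for every }\delta>0.\tag{13}$$
Let $X_k\ge0$ be $\mathcal F_{k-1}$-measurable. Applying (M1) to $X_kb_{k-1}^{-\delta}$, we get
$$\mathbb E_kX_{k+1}\le X_k+Cp_k^+\text{ eventually}\ \Longrightarrow\ X_k=\mathcal O(b_{k-1}^\delta)\text{ for every }\delta>0.\tag{14}$$

*Step 3: $\log\sigma_k/\log b_{k-1}\to\gamma_*$.* We prove three bounds. In each, $k$ is large, $b=b_{k-1}$, $\sigma=\sigma_k$ and $y=h_k/b$.

(i) *The limit superior is at most $\gamma_0$.* Let $\gamma>\gamma_0$ and take $K$ from Lemma 5(d). Put $Y_k=\sigma_k/(Kb_{k-1}^\gamma)$ and $X_k=\max(1,Y_k)$. Then $X_{k+1}\le\max(1,Y_ke^{\alpha F(y)})$.

If $Y_k\ge e^\alpha$, the second entry is the larger, and $\mathbb E_kX_{k+1}\le X_k$. Otherwise, $X_{k+1}\le X_k+C\min(1,P_k/b)$. Thus (14) applies, and the claim follows as $\gamma\downarrow\gamma_0$.

(ii) *The limit inferior is at least $\gamma_*$.* Let $0<\gamma<\gamma_*$, so that $\lambda>0$. Put $K=4e^\alpha$, $Y_k=(b_{k-1}^\gamma/\sigma_k)^\lambda$ and $X_k=\max(1,Y_k)$. Then $Y_{k+1}\le Y_k(1+\Phi(y))$.

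Suppose first that $\sigma\le Kb^\gamma$. Lemmas 2(d), 4 and 5(a,c) give
$$\mathbb E_k\Phi(y)=Np_k^+\,(I(\Phi)/2+o(1))\le0,\qquad\mathbb E_k|\Phi(y)|\le Cp_k^+ .$$
If $Y_k\ge e^{\lambda\alpha}$, then $Y_k(1+\Phi(y))\ge1$, so $\mathbb E_kX_{k+1}\le X_k$. Otherwise, $X_{k+1}\le X_k+e^{\lambda\alpha}|\Phi(y)|$.

Suppose next that $\sigma>Kb^\gamma$. By Lemma 2(a),
$$b_k\le b+P_k+Q_k\le\max(1,P_k/b)\,(2b+C\sigma^{2d}).$$
Since $2d\gamma<1$ and $\sigma$ is large, $(2b+C\sigma^{2d})^\gamma\le e^{-\alpha}\sigma\le\sigma_{k+1}$. Hence $X_{k+1}\le1+\omega(P_k/b)$, which has conditional mean at most $1+Cp_k^+$.

So (14) applies in every case, and the claim follows as $\gamma\uparrow\gamma_*$. In particular $\sigma_k\to\infty$, and the floor is eventually inactive.

(iii) *The limit superior is at most $\alpha\mathsf G$.* Let $\gamma>\alpha\mathsf G$, so that $\lambda<0$, and put $Y_k=(\sigma_k/b_{k-1}^\gamma)^{|\lambda|}$. Eventually $Y_{k+1}=Y_k(1+\Phi(y))$. Here $\Phi$ is bounded, and $\Phi(-t)\le-c\min(1,t)$ for $t\ge0$. By Lemmas 4 and 5(a),
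$$\mathbb E_k\Phi(y)\le\tfrac12NI(\Phi)\,p^+-cp^-+o(p^++p^-)\le0 .$$
So $Y_k$ is bounded by (M1), and the claim follows as $\gamma\downarrow\alpha\mathsf G$.

*Step 4: growth in time.* Put $\tau=\frac12+\nu\gamma_*$. Then
$$\eta=\gamma_*/\tau,\qquad1/\tau=2-2\nu\eta,\qquad1-d\gamma_*\ge\tau .$$
By Step 3 and Lemma 5(b), $p_k^+=b_{k-1}^{-\tau+o(1)}$. Since $b_k$ is nondecreasing, (13) shows that $n\,b_n^{-\tau-\delta}$ is bounded for every $\delta>0$. Hence $b_n\ge n^{1/\tau-o(1)}$ and $\sigma_n\ge n^{\eta-o(1)}$.

For the converse, Lemma 2(b) now gives $\sqrt{\zeta^+}\le k^{-\nu\eta+o(1)}/z$ for the particles of iteration $k$. By Borel–Cantelli, eventually $z_k^{(i)}\ge k^{-2}$, and $\mathbb E[z^{-1}1\{z\ge k^{-2}\}]=2\log k$. So (M2) and Kronecker's lemma yield
$$\sum_{k\le n}P_k\le\Big(\sum_{k\le n}\sum_i\sqrt{(\zeta_k^{(i)})^+}\Big)^2\le n^{2-2\nu\eta+o(1)}=n^{1/\tau+o(1)}.$$
By Lemma 2(a), (2) and Step 3, $\sum_{k\le n}Q_k\le n^{1+o(1)}b_n^{d\gamma_*+o(1)}$. Since $b_n\le\varepsilon+\sum_{k\le n}(P_k+Q_k)$ and $1-d\gamma_*\ge\tau$, we get $b_n\le n^{1/\tau+o(1)}$. Therefore $\sigma_n=n^{\eta+o(1)}$.

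*Step 5: the error.* Split each term $w\phi$ according to whether $|\xi|\le1$.

For the outer terms, $\mathbb E_k[w\,1\{|\xi|>1\}]\le\pi(|x-\mu_k|\ge c\sigma_k)\le C\sigma_k^{-a}$. By (M2), these terms and their conditional means sum to at most $T^{1-\nu\eta+o(1)}$ in absolute value, uniformly in $\|\phi\|_\infty\le1$.

The inner terms have conditional variance at most $C\sigma_k^d$, by Lemma 2(a). By (M3), their centred sum is at most $T^{(1+d\eta)/2+o(1)}$ in absolute value. Since $(2\nu+d)\eta\le1$, we have $(1+d\eta)/2\le1-\nu\eta$.

Applying these bounds to $\phi$ and to the constant $1$ proves the almost sure upper bound. The variance bound does not depend on $\phi$. So Chebyshev's inequality, applied to the inner martingale stopped before $\sum_k\sigma_k^d$ exceeds $T^{1+d\eta+\delta}$, proves the uniform bound in probability.

Finally, the independent events $k^{-2}\le z_k^{(1)}\le k^{-1}$ occur infinitely often. On them, $w_k^{(1)}\ge k^{1-\nu\eta-o(1)}$ by Lemma 2(c). As $d\eta<1-\nu\eta$, Lemma 3 gives equality for $\phi=1_D$. ∎

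### F. Proof of Theorem 4

Let $S=n^{1/(2\nu+d)}$.

Suppose first that $q_n$ has standard deviation at most $S$ in some direction $\mathbf e$. Put $t=S\log n$. With probability tending to one, all $n$ particles lie in a fixed slab of width $2t$ normal to $\mathbf e$. This slab misses one of the two balls of radius $t$ centred at $\pm3t\mathbf e$. Let $\phi$ be the indicator of that ball. The estimate is then $0$, while $(\phi,\pi)\ge ct^{-a'}$. This exceeds $n^{-\nu/(2\nu+d)-\delta}$ for $a'$ close to $\nu$ and $n$ large.

Otherwise $q_n\le S^{-d}$ everywhere, and we use Bakhvalov's random-sign argument [20]. By Markov's inequality, with probability at least $1/2$ the unit ball $\mathbb B$ contains at most $m$ particles, for an integer
$$m\asymp nS^{-d}=n^{2\nu/(2\nu+d)}.$$
Partition $\mathbb B$ into $2m$ cells of equal $\pi$-mass. Let $\phi$ take independent uniform signs on the cells and vanish outside $\mathbb B$.

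Condition on such a sample and on the signs of the occupied cells. The estimate is now fixed, while $(\phi,\pi)$ is a constant plus $\pi(\mathbb B)/(2m)$ times a sum of at least $m$ independent signs. That sum takes any given value with probability at most $m^{-1/2}$. The conditional probability of an error below $n^{-\nu/(2\nu+d)-\delta}$ is therefore $\mathcal O(n^{-\delta}+m^{-1/2})$.

Thus the error is at least $n^{-\nu/(2\nu+d)-\delta}$ with probability at least $1/2-o(1)$, on average over the signs. Some deterministic choice of signs achieves this as well. ∎
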